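# The Complexity of Monotone Repair for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A repair of a classifier is a monotone rule that keeps the class of every point involved in no violation of monotonicity. We construct ensembles of $O(n)$ decision trees of constant depth on $n$ binary attributes that have repairs of polynomial circuit size if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The repair may have any representation. We also consider many ordered classes, assuming that some two disjoint languages in NP/poly cannot be separated by small circuits. For every $\varepsilon>0$ we then obtain ensembles with more than $n^{1-\varepsilon}$ classes that are everywhere within one class of a monotone rule. Yet for infinitely many $n$, every monotone rule of polynomial size errs somewhere by about half the range of classes. The exponent cannot be raised above 1.

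## 1 Introduction

A classifier fitted to data need not be monotone, even when the application requires it. Potharst, Bioch and Petter [16, Remark 4.1] observed that a decision tree can be repaired afterwards: they add the corners of its leaves to the dataset and continue splitting. This raises a general question. Once an efficient classifier has been found, can it be made monotone while staying efficient and keeping its unobjectionable decisions?

Table 1 gives an example. A lender's model $h$ assigns a credit class from 0 to 2. It penalizes an applicant with a high income for also having savings, so the last two rows violate monotonicity. The first two rows take part in no violation, and a repair should leave them alone. The last two columns show two repairs.

| *income* | *savings* | $h$ | $h_{\min}$ | $h_{\max}$ |
|---|---|---|---|---|
| low | low | 0 | 0 | 0 |
| low | high | 0 | 0 | 0 |
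| high | low | 2 | 1 | 2 |
| high | high | 1 | 1 | 2 |

Table 1: A classifier and two of its repairs

Many ways of enforcing monotonicity after training have been proposed. They include reshaping by isotonic regression [5], evaluating an envelope with a satisfiability solver [18], and local correction [13, 17]. Exponential query lower bounds are known for various procedures that treat the classifier as a black box [3, 4, 8]. These bounds do not apply to a procedure that can inspect the model. Lower bounds for circuits without negations [19], and for learning with such circuits [6], leave open the use of a general circuit that happens to compute a monotone function.

We prove lower bounds that hold for every repair and every representation of it.

- **Two classes (Theorem 1).** An explicit sequence of ensembles of constant-depth trees has repairs of polynomial circuit size if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same condition makes every efficient two-class classifier repairable, so no weaker assumption could give the lower bound.
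- **Many classes (Theorem 2).** If no violation exceeds one class, a monotone rule within one class exists, and an efficient one within $\lceil n/2\rceil$ classes is easy to write down. We show that the second bound cannot be improved to $n^{1-\varepsilon}$, even for ensembles of trees of logarithmic depth. This assumes an inseparable pair of languages in NP/poly, which exists if there are one-way functions secure against polynomial-size circuits.

Section 2 defines repairs and collects two standard tools. Section 3 introduces the basic construction and treats two classes. Section 4 links many copies of this construction to treat many classes. Section 5 lists what remains open.

## 2 Monotone Repair

The input space is $\mathcal X=\{0,1\}^n$, ordered coordinatewise, and the classes are $0<1<\dots<K$. A *rule* is a function from $\mathcal X$ to the classes. It is *monotone* if $x\le y$ implies $g(x)\le g(y)$. The *size* of a rule is the least number of AND, OR and NOT gates, of fan-in at most two, in a circuit that outputs the class in binary.

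### 2.1 Stable Points and Repairs

**Definition 1** A *violation* of a rule $h$ is a pair $x\le y$ with $h(x)>h(y)$. A point is *stable* if it belongs to no violation. A *repair* of $h$ is a monotone rule that agrees with $h$ at all stable points. The *defect* of $h$ is $\max\{h(x)-h(y):x\le y\}$.

The *envelopes* of $h$ are
$$h_{\min}(x)=\min_{y\ge x}h(y),\qquad h_{\max}(x)=\max_{y\le x}h(y).$$

**Lemma 1** *For every rule $h$ the following hold:*

(i) *The envelopes are monotone and differ from $h$ by at most its defect.*

(ii) *Every monotone $g$ with $h_{\min}\le g\le h_{\max}$ is a repair.*

(iii) *Every monotone $g$ that minimizes $\sum_x\omega(x)|g(x)-h(x)|^p$, for positive weights $\omega$ and $p>0$, is a repair.*

**Proof:** Part (i) follows from the definitions. Part (ii) holds because both envelopes equal $h$ at a stable point. For part (iii), replace $g$ by the pointwise median of $h_{\min}$, $g$ and $h_{\max}$. This rule is monotone, and it is strictly closer to $h$ wherever it differs from $g$. So a minimizer lies between the envelopes. □

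**Remark 2.1** The stable points, labeled by $h$, form a monotone dataset whose monotone extensions are exactly the repairs. By [16, Lemma 1], a rule is such an extension if it satisfies two conditions: it lies between the minimal and maximal extensions, and it is monotone. The rule $h$ already satisfies the first. Our question is the cost of satisfying both.

Preserving only an explicit list of training examples is a different problem. There the minimal extension has size polynomial in the list, but it ignores what $h$ has learned about other points.

### 2.2 Forests

**Definition 2** A *forest* is a list of binary decision trees with rational numbers in their leaves. Its *score* $S(x)$ is the sum of the numbers reached by $x$. Its class is $\lfloor S(x)\rfloor$, clipped to the range $0,\dots,K$. Its *depth* is the largest depth of its trees.

The next lemma records what can be done efficiently. The device in part (ii) is due to Tardos [19].

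**Lemma 2**

(i) *If $h$ is a single tree or a forest of depth 1, then $h_{\max}$ can be evaluated in polynomial time from the description of $h$.*

(ii) *If $h$ has defect at most 1, then $h(x)+\sum_i x_i-\lfloor n/2\rfloor$, clipped to the range of classes, is monotone and within $\lceil n/2\rceil$ of $h$.*

**Proof:** Part (i). For a tree, $h_{\max}(x)$ is the largest class of a nonempty leaf whose minimal element is at most $x$. For a score $\sum_i f_i(x_i)$, the maximum over $y\le x$ is $\sum_i\max(f_i(0),f_i(x_i))$.

Part (ii). If $x\le y$ and $x\ne y$, the sum increases by at least 1 and $h$ decreases by at most 1. The added term is at most $\lceil n/2\rceil$ in absolute value. □

### 2.3 Two Standard Tools

Let $q$ be a prime. An *instance* on $t$ positions is a set $I$ of *conflicts* $(i,a,j,b)$, where $i,j\in\{1,\dots,t\}$ and $a,b\in\mathbb Z_q$. We allow $i=j$. An instance is stored as a table of $N=t^2q^2$ bits.

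An assignment $w:T\to\mathbb Z_q$ on a set $T$ of positions is *conflict-free* if $(i,w_i,j,w_j)\notin I$ for all $i,j\in T$. A *solution* is a conflict-free assignment on all positions. An instance is *solvable* if it has a solution. It is *blocked* if every conflict-free assignment has $|T|<t/3$. Adding conflicts to a blocked instance leaves it blocked.

The following lemma is the usual reduction of Feige et al. [7].

**Lemma 3** *There is a prime $q$ with the following property. For every $L\in\mathrm{NP}$ there is a polynomial-time map $z\mapsto I(z)$ such that $I(z)$ is solvable for $z\in L$ and blocked for $z\notin L$. The number of positions depends only on the length of $z$. For $L\in\mathrm{NP/poly}$ the same holds with a map computed by circuits of polynomial size.*

**Proof:** By the PCP theorem [1, 2] there is a constant $\gamma>0$ such that, for every $L\in\mathrm{NP}$, one can map $z$ in polynomial time to a 3CNF formula with the following property. It is satisfiable if $z\in L$. Otherwise every truth assignment satisfies at most a fraction $1-\gamma$ of its clauses. By repeating clauses and halving $\gamma$, we may assume that the number $M$ of clauses depends only on the length of $z$.

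Choose $\ell$ with $(1-\gamma)^\ell<1/3$ and a prime $q\ge 8^\ell$. The positions are the $t=M^\ell$ sequences of $\ell$ clauses. Through a fixed surjection $\mathbb Z_q\to\{0,1\}^{3\ell}$, a label gives truth values to the literal occurrences in a position. Declare $(i,a,j,b)$ a conflict if $a$ leaves a clause of position $i$ false, or if the two labels give contradictory values to a variable.

A satisfying truth assignment yields a solution. Conversely, a conflict-free assignment on $T$ yields one truth assignment that satisfies all clauses in the positions of $T$. For $z\notin L$ this gives $|T|\le(1-\gamma)^\ell t<t/3$. For NP/poly, hard-wire the advice. □

We fix this $q$ from now on. The second tool is a minimax argument of the kind used in [11]. A circuit *separates* $A_0$ from $A_1$ if it outputs 0 on $A_0$ and 1 on $A_1$.

**Lemma 4** *Let $A_0,A_1\subseteq\{0,1\}^m$ be disjoint and nonempty, and let $s\ge1$ and $0<\delta<1$. At least one of the following holds:*

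(a) *There are distributions $\pi_0$ on $A_0$ and $\pi_1$ on $A_1$ such that the acceptance probabilities of any circuit of size at most $s$ under $\pi_0$ and $\pi_1$ differ by at most $\delta$.*

(b) *A circuit of size $O(sm/\delta^2)$ separates $A_0$ from $A_1$.*

**Proof:** Suppose that (a) fails. Consider the game in which one player chooses $(z,z')\in A_0\times A_1$ and the other chooses a circuit $\tau$ of size at most $s$, or its negation. The payoff is $\tau(z')-\tau(z)$. By the minimax theorem, there is a distribution on $\tau$ such that $f=\mathbb E\tau$ satisfies $f(z')-f(z)>\delta$ for all such pairs.

Draw $\lceil2(m+1)/\delta^2\rceil$ circuits independently from this distribution. By Hoeffding's inequality and a union bound, with positive probability their average is within $\delta/2$ of $f$ at all $2^m$ inputs. Comparing this average with a suitable threshold gives (b). □

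## 3 Repair: Two Classes

We will build two comparable inputs that contain solutions to different instances. Neither input says anything about the solution held by the other. Every input between them, however, exposes a large part of one of the two solutions. This last property lets a forest decide correctly there.

### 3.1 Boxes and Arrays

A *box* is a group of $q^2$ attributes indexed by the plane $\mathbb Z_q^2$. We identify its contents with the set of points whose attribute is 1. An *array* consists of $t$ boxes.

**Definition 3** Let $w\in\mathbb Z_q^t$. A *point array* for $w$ has the single point $(w_i,r_i)$ in box $i$, for some $r\in\mathbb Z_q^t$. A *line array* for $w$ has the line $\{(a,w_ia+s_i):a\in\mathbb Z_q\}$ in box $i$, for some $s\in\mathbb Z_q^t$. We write $U(w)$ and $V(w)$ for the random point array and line array obtained by choosing $r$ and $s$ uniformly.

**Lemma 5** *For any $w,w'\in\mathbb Z_q^t$, the arrays $U(w)$ and $V(w')$ can be coupled so that $U(w)\le V(w')$ always.*

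**Proof:** Choose $r$ uniformly and put $s_i=r_i-w_iw'_i$. Then $s$ is uniform, and each point lies on the corresponding line. □

As an illustration, Table 2 shows one box over $\mathbb Z_2$, with its attributes in the order $(0,0),(0,1),(1,0),(1,1)$. Each point is below one line of each slope, and each line is above one point of each column. This is the correlation of Popescu and Rohrlich [15], expressed as an order relation.

| | column 0 | column 1 | slope 0 | slope 1 |
|---|---|---|---|---|
| contents | 1000, 0100 | 0010, 0001 | 1010, 0101 | 1001, 0110 |

Table 2: Points and lines in one box

### 3.2 Alarms

A box *shows column $a$* if all its points have first coordinate $a$. It *shows slope $b$* if it contains two distinct points on a line of slope $b$. It is *wide* if it contains at least two points. Let $\sigma(y)$ be the fraction of wide boxes in an array $y$.

**Definition 4** Let $y$ be an array and let $I,J$ be instances.

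The *upper alarm* $\alpha(y,J)$ is the sum of two counts:

- the number of boxes that contain two points in one column;
- the number of $(i,b,j,b')\in J$ such that box $i$ shows slope $b$ and box $j$ shows slope $b'$.

The *lower alarm* $\beta(y,I)$ is the sum of two counts:

- the number of empty boxes;
- the number of $(i,a,j,a')\in I$ such that box $i$ shows column $a$ and box $j$ shows column $a'$.

Adding points to $y$ cannot decrease $\alpha$ and cannot increase $\beta$. Adding conflicts cannot decrease either alarm.

**Lemma 6** *For all arrays $y$ and instances $I,J$:*

(i) *If $y$ is a point array for a solution of $I$, then $\alpha(y,J)=\beta(y,I)=0$.*

(ii) *If $y$ is a line array for a solution of $J$, then $\alpha(y,J)=\beta(y,I)=0$.*

(iii) *If $J$ is blocked and $\alpha(y,J)=0$, then $\sigma(y)<1/3$.*

(iv) *If $I$ is blocked and $\beta(y,I)=0$, then $\sigma(y)>2/3$.*

**Proof:** Part (i). No box contains two points, so $\alpha=0$. Box $i$ is nonempty and shows only column $w_i$, where $w$ solves $I$. So $\beta=0$.

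Part (ii). A line is nonempty and shows no column, so $\beta=0$. Box $i$ has one point in each column and shows only slope $w_i$, where $w$ solves $J$. So $\alpha=0$.

Part (iii). No box has two points in one column, so every wide box shows a slope. Choose one for each wide box. Since $\alpha=0$, this assignment is conflict-free for $J$. Hence there are fewer than $t/3$ wide boxes.

Part (iv). No box is empty, so every box that is not wide contains one point and shows its column. Since $\beta=0$, these columns form a conflict-free assignment for $I$. Hence there are fewer than $t/3$ such boxes. □

### 3.3 A Forest that is Hard to Repair

An input $x=(y,I,J)$ consists of an array, the *complemented* table of $I$, and the table of $J$. Thus $n=tq^2+2N$. When $x$ increases, $y$ and $J$ grow and $I$ shrinks. So $\alpha$ is nondecreasing in $x$, and $\beta$ is nonincreasing in $x$.

Let $h_t$ be the two-class rule with score
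$$S(x)=\tfrac32+\alpha(y,J)-\beta(y,I)-\sigma(y).\tag{1}$$
Thus $h_t(x)=1$ exactly when $S(x)\ge1$. The score is a sum of $O(n)$ terms, each depending on at most two boxes and one table entry. Hence $h_t$ is a forest of $O(n)$ trees of depth at most $2q^2+1$. It can be written down in time polynomial in $t$.

**Lemma 7**

(i) *If $u$ is a point array for a solution of $I$ and $J$ is blocked, then $(u,I,J)$ is a stable point of class 1.*

(ii) *If $v$ is a line array for a solution of $J$ and $I$ is blocked, then $(v,I,J)$ is a stable point of class 0.*

**Proof:** Part (i). Let $x'=(y',I',J')\ge(u,I,J)$. Then $\beta=0$ at $x'$ by Lemma 6(i), and $J'$ is blocked. If $\alpha\ge1$ at $x'$, then $S(x')\ge3/2$. Otherwise $\sigma(y')<1/3$ by Lemma 6(iii), and $S(x')>1$. So every such $x'$ has class 1. As 1 is the highest class, $(u,I,J)$ is stable.

Part (ii). Let $x'=(y',I',J')\le(v,I,J)$. Then $\alpha=0$ at $x'$ by Lemma 6(ii), and $I'$ is blocked. If $\beta\ge1$ at $x'$, then $S(x')\le1/2$. Otherwise $\sigma(y')>2/3$ by Lemma 6(iv), and $S(x')<1$. So every such $x'$ has class 0, which is the lowest class. □

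Lemma 7 prescribes nothing when both instances are solvable. Monotonicity nevertheless constrains a repair on such inputs, and this is enough to make it hard. The halving step in the next proof follows Ko's argument for P-selective sets [12].

**Lemma 8** *Let $g$ be any repair of $h_t$. The blocked instances can be separated from the solvable ones by a disjunction of at most $N+1$ functions, each obtained from $g$ or $1-g$ by fixing the array and one of the two instances.*

**Proof:** Fix a solution $w(I)$ of every solvable instance $I$. Call a function of an instance $Z$ a *test* if it has one of the forms
$$Z\mapsto1-g(u,I,Z),\qquad Z\mapsto g(v,Z,J).$$
Here $I$ and $J$ are solvable, $u$ is a point array for $w(I)$, and $v$ is a line array for $w(J)$. By Lemma 7, every test is 0 on all blocked instances.

If $I$ and $J$ are both solvable, Lemma 5 and the monotonicity of $g$ give
$$\mathbb E\big[1-g(U(w(I)),I,J)\big]+\mathbb E\big[g(V(w(J)),I,J)\big]\ge1.\tag{2}$$

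Let $R$ be any nonempty set of solvable instances. Average (2) over independent uniform $I,J\in R$. One of the two terms then has average at least $1/2$. In the first term, $J$ is independent of $I$ and of the array. In the second, $I$ is independent of $J$ and of the array. In either case we can fix the array and the instance it belongs to, and obtain a test that accepts at least half of $R$.

Start with the set of all solvable instances, which has at most $2^N$ elements. Choose such a test, remove the instances it accepts, and repeat. After at most $N+1$ rounds none remain. □

We can now prove the main theorem of this section.

**Theorem 1** *The following statements are equivalent:*

(i) *The constant-depth forests $h_t$ have repairs of polynomial size.*

(ii) *Every sequence of two-class rules of polynomial size has repairs of polynomial size.*

(iii) $\mathrm{NP}\subseteq\mathrm{P/poly}$.

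**Proof:** Assume (i). By Lemma 8, circuits of polynomial size separate blocked from solvable instances. Composing them with the map of Lemma 3 gives (iii).

Assume (iii). Given a circuit for $h$ and a point $x$, the statement $h_{\max}(x)=1$ is an NP statement. So $h_{\max}$ has polynomial size, and it is a repair by Lemma 1. This gives (ii).

Finally, (i) is a special case of (ii). □

It does not help to give up part of the stable points.

**Corollary 1** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $p\ge2$ be a polynomial. For infinitely many $t$ there is a distribution on the stable points of $h_t$ under which every monotone rule of size at most $p(n)$ agrees with $h_t$ with probability at most $1/2+1/p(n)$.*

**Proof:** Apply Lemma 4 to the blocked and the solvable instances, with $\delta=1/p(n)$ and $s=p(n)+O(N)$. By Lemma 3, alternative (b) cannot hold for all large $t$. So (a) holds infinitely often.

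For such $t$, draw $I,J$ from $\pi_1$ and $I',J'$ from $\pi_0$, all independently. Put $U=U(w(I))$ and $V=V(w(J))$. For monotone $g$ of size at most $p(n)$,
$$\mathbb E\,g(U,I,J')\le\mathbb E\,g(U,I,J)+\delta\le\mathbb E\,g(V,I,J)+\delta\le\mathbb E\,g(V,I',J)+2\delta.$$
The outer steps use (a), and the middle step uses Lemma 5. By Lemma 7, $(U,I,J')$ is stable of class 1 and $(V,I',J)$ is stable of class 0. Their equal mixture is the required distribution. □

**Remark 3.1** The points of class 1 in Lemma 7 generate an upset, and those of class 0 generate a downset. The rule $h_t$ separates these two sets in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no total monotone function of polynomial size separates them.

## 4 Repair: Many Classes

With two classes, every violation is as large as the whole range. With many classes one may hope that a rule with only small violations can be made monotone by a small change. We show that this fails under the following assumption, a nonuniform version of the inseparability studied in [9].

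**Assumption 1** There are disjoint languages $A_0,A_1\in\mathrm{NP/poly}$ that no sequence of polynomial-size circuits separates.

**Remark 4.1** Assumption 1 holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$. It also holds if there are one-way functions secure against polynomial-size circuits. These give a pseudorandom generator $G:\{0,1\}^k\to\{0,1\}^{3k}$ [10]. As in [14], choose for each $k$ a string $\rho$ that is not of the form $G(s)\oplus G(s')$. Let $A_0$ be the range of $G$, and let $A_1=A_0\oplus\rho$. A separator would distinguish $G(s)$ or $G(s)\oplus\rho$ from a uniform string.

### 4.1 Records and Chains of Arrays

Fix a length $m$. Apply Lemma 3 to the language $\{(e,z):z\in A_e\}$. This gives a circuit $C$ of size polynomial in $m$ that maps $z\in\{0,1\}^m$ to two instances $I_0(z)$ and $I_1(z)$ on the same number $t$ of positions. The instance $I_e(z)$ is solvable if $z\in A_e$ and blocked otherwise.

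A *record* has two attributes for each gate of $C$, inputs included: a *0-attribute* and a *1-attribute*. In the *record of $z$*, exactly the attribute corresponding to the value of the gate on input $z$ is on.

The upper alarm of a record counts two kinds of event:

- both attributes of a gate are on;
- for some assignment of values to a gate and its predecessors that breaks the rule of the gate, all the corresponding attributes are on.

Its lower alarm counts the gates with both attributes off. The upper alarm is nondecreasing in the attributes, and the lower alarm is nonincreasing. Both vanish exactly when the record is the record of some $z$. Two comparable records of this kind are equal, because each has one attribute on per gate.

An input $x$ now consists of records numbered $0,\dots,K$ and arrays $y_1,\dots,y_K$. Array $l$ takes its two instances from the neighbouring records:

- A conflict belongs to $J_l$ if the 1-attribute of its output gate for $I_1$ is on in record $l-1$.
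- A conflict belongs to $I^l$ if the 0-attribute of its output gate for $I_0$ is off in record $l$.

If the records are those of $z_0,\dots,z_K$, then $J_l=I_1(z_{l-1})$ and $I^l=I_0(z_l)$.

Let $\alpha(x)$ be the sum of all $\alpha(y_l,J_l)$ and the upper alarms of all records. Let $\beta(x)$ be the sum of all $\beta(y_l,I^l)$ and the lower alarms of all records. Again $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Call $x$ *quiet* if $\alpha(x)=\beta(x)=0$.

The *index* of a quiet point is the least $j$ with $z_j\notin A_1$, or $K+1$ if there is none. Comparable quiet points have the same records, and hence the same index.

**Lemma 9** *If $x$ is quiet with index $j$, then $\sigma(y_l)>2/3$ for $1\le l<j$, and $\sigma(y_l)<1/3$ for $j<l\le K$.*

**Proof:** Parts (iii) and (iv) of Lemma 6 give
$$z_{l-1}\notin A_1\Rightarrow\sigma(y_l)<\tfrac13,\qquad z_l\notin A_0\Rightarrow\sigma(y_l)>\tfrac23.\tag{3}$$
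For $l<j$ we have $z_l\in A_1$, so $z_l\notin A_0$ and the second implication applies.

For $l>j$ we use induction, starting from $z_j\notin A_1$. If $z_{l-1}\notin A_1$, then $\sigma(y_l)<1/3$. The second implication then forces $z_l\in A_0$, and so $z_l\notin A_1$. □

### 4.2 A Forest with Defect at Most One

By Lemma 9, the records determine for all arrays but at most one whether most of their boxes are wide. Our forest will count the arrays in which this is so.

**Lemma 10** *Let $K\ge2$ and $\eta=1/(4K)$. There is a function $\varphi$ from arrays to $[0,1]$ such that $\varphi(y)\le\eta$ if $\sigma(y)<1/3$, and $\varphi(y)\ge1-\eta$ if $\sigma(y)>2/3$. It is an average of $O(tK^2)$ trees of depth $O(\log K)$.*

**Proof:** Choose an odd $L=O(\log K)$ with $e^{-L/18}\le\eta/2$. For a sequence of $L$ boxes, a tree of depth $Lq^2$ decides whether most of them are wide.

Fix the set of wide boxes, and suppose that $\sigma<1/3$ or $\sigma>2/3$. By Hoeffding's inequality, a random sequence gives the wrong majority with probability at most $\eta/2$. Take $\lceil2t/\eta^2\rceil$ independent sequences. By the same inequality, more than a fraction $\eta$ of them are wrong with probability at most $e^{-t}$. There are $2^t$ possible sets of wide boxes, so one choice of sequences works for all of them. □

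Let $B$ be the number of events counted by $\beta$, so that $\beta\le B$. Let $H$ be the rule with classes $0,\dots,K$ and score
$$S(x)=K+\tfrac12-\sum_{l=1}^K\varphi(y_l)+(K+1)(B+1)\,\alpha(x)-(K+1)\,\beta(x).\tag{4}$$
Every alarm event depends on a bounded number of attributes. Hence $H$ is a forest of depth $O(\log K)$, and its total number of leaves is polynomial in $m$ and $K$.

**Lemma 11**

(i) *The rule $H$ has defect at most 1.*

(ii) *A quiet point of index 0 is stable and has class $K$.*

(iii) *A quiet point of index $K+1$ is stable and has class 0.*

**Proof:** By (4), $H(x)=K$ whenever $\alpha(x)>0$. Also $H(x)=0$ whenever $\alpha(x)=0$ and $\beta(x)>0$.

For a quiet point of index $j$, Lemmas 9 and 10 give the following values.

| index | range of $\sum_l\varphi(y_l)$ | class |
|---|---|---|
| $j=0$ | $[0,\ \frac14]$ | $K$ |
| $1\le j\le K$ | $[j-\frac54,\ j+\frac14]$ | $K-j$ or $K-j+1$ |
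| $j=K+1$ | $[K-\frac14,\ K]$ | $0$ |

Part (i). Let $x\le x'$. If $\alpha(x')>0$, then $H(x')=K$ and there is no violation. Otherwise $\alpha(x)=\alpha(x')=0$. If now $\beta(x)>0$, then $H(x)=0$ and again there is no violation. In the remaining case both points are quiet and have the same index. By the table, their classes differ by at most 1.

Part (ii). Every $x'$ above a quiet point of index 0 has $\beta(x')=0$. Either $\alpha(x')>0$, or $x'$ is quiet with index 0. In both cases its class is $K$.

Part (iii). Every $x'$ below a quiet point of index $K+1$ has $\alpha(x')=0$. Either $\beta(x')>0$, or $x'$ is quiet with index $K+1$. In both cases its class is 0. □

### 4.3 The Lower Bound

A small circuit cannot notice a change in a record when no array holds a solution for that record. We alternate such changes with increases of a single array. This carries us from class $K$ to class 0 with almost no decrease in the expected value of any small monotone rule.

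**Theorem 2** *Suppose that Assumption 1 holds, and let $0<\varepsilon<1$. There is a sequence of forests $H$, on $n$ binary attributes and with classes $0,\dots,K$ where $K\ge n^{1-\varepsilon}$, such that:*

(i) *The forests have polynomially many leaves, depth $O(\log n)$ and defect at most 1. In particular, each is within one class of a monotone rule at every point.*

(ii) *For every polynomial $p$, infinitely many of the forests have a distribution on their stable points under which every monotone rule $g$ of size at most $p(n)$ satisfies*
$$\mathbb E\,|g-H|\ge\frac{K-1}{2}.$$

**Proof:** The construction has $n\le Km^d$ attributes, for some constant $d$ and all large $m$. Choose an integer $c\ge d/\varepsilon$ and put $K=m^c$. Then $K\ge n^{1-\varepsilon}$, and $n$ is polynomial in $m$. Part (i) follows from Lemmas 11 and 1.

Part (ii). Put $\delta=1/(K(K+1))$. Let $s$ be a polynomial in $m$ that is large enough for a circuit to compute one record from $z$, evaluate a rule of size $p(n)$, and compare the resulting class with a constant.

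Apply Lemma 4 to the strings of length $m$ in $A_0$ and $A_1$. If one of these two sets is empty, a constant separates them. So by Assumption 1, both are nonempty and alternative (a) holds for infinitely many $m$. Fix such an $m$ and the distributions $\pi_0,\pi_1$. For every $z\in A_e$ of length $m$, fix a solution $w_e(z)$ of $I_e(z)$.

For $0\le j\le K$ and $e\in\{0,1\}$, define a random input $X_j^e$ as follows.

- Draw independently $z_l$ from $\pi_1$ for $l<j$, $z_j$ from $\pi_e$, and $z_l$ from $\pi_0$ for $l>j$. Use the records of these strings.
- For $l\le j$, let $y_l=V(w_1(z_{l-1}))$. For $l>j$, let $y_l=U(w_0(z_l))$. Use fresh randomness for each array.

Let $g$ be monotone and of size at most $p(n)$.

In $X_j^e$ no array depends on $z_j$. Fix everything except $z_j$. For each $k=1,\dots,K$, the event $g\ge k$ is then decided by a circuit of size at most $s$ with input $z_j$. Apply (a), sum over $k$, and average over what was fixed. This gives
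$$\mathbb E\,g(X_j^0)\le\mathbb E\,g(X_j^1)+K\delta\qquad(0\le j\le K).\tag{5}$$

Next compare $X_j^1$ with $X_{j+1}^0$. Their strings have the same distribution. Given the strings, they differ only in array $j+1$, which is $U(w_0(z_{j+1}))$ in the first and $V(w_1(z_j))$ in the second. Lemma 5 and the monotonicity of $g$ give
$$\mathbb E\,g(X_j^1)\le\mathbb E\,g(X_{j+1}^0)\qquad(0\le j<K).\tag{6}$$

Together, (5) and (6) yield
$$\mathbb E\,g(X_0^0)\le\mathbb E\,g(X_K^1)+(K+1)K\delta=\mathbb E\,g(X_K^1)+1.$$

By parts (i) and (ii) of Lemma 6, both $X_0^0$ and $X_K^1$ are quiet. Their indices are 0 and $K+1$. By Lemma 11 they are stable, with classes $K$ and 0. Under their equal mixture,
$$\mathbb E\,|g-H|=\tfrac12\big(K-\mathbb E\,g(X_0^0)\big)+\tfrac12\,\mathbb E\,g(X_K^1)\ge\frac{K-1}{2}.\qquad\square$$

**Remark 4.2** Under this distribution the monotone rule $H_{\max}$ has error zero, while every constant rule has mean error $K/2$. So a monotone rule of size $p(n)$ gains at most half a class over a constant. By Lemma 2(ii), an error of at most $\lceil n/2\rceil$ at every point is always attainable in polynomial size. Hence the exponent $1-\varepsilon$ cannot be replaced by a number larger than 1.

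## 5 Conclusion and further remarks

Single trees and additive models always have repairs that can be evaluated efficiently. For sums of constant-depth trees, this property is equivalent to $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under Assumption 1, requiring a classifier to be both efficient and monotone can multiply its distance from the nearest monotone rule by $n^{1-\varepsilon}$. These statements concern the existence of small circuits, so they hold however much time is spent on finding the repair.

The results are worst-case, and the distributions in Corollary 1 and Theorem 2 are specially constructed. We make no claim about the uniform distribution. The depth in Theorem 1 is a large constant inherited from the PCP theorem, and it is open whether depth 2 suffices. We also do not know whether $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ suffices for Theorem 2, or whether numerical attributes with large domains can force a loss that is superpolynomial in $n$.
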